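# Polynomial-Time Causal Discovery by Independent Residuals in Linear Non-Gaussian Models with Feedback and Latent Variables

Claude

*Autonomous unpublished manuscript*

Independent regression residuals make one conditional independence (CI) test cheap, but a discovery algorithm still faces exponentially many conditioning sets. We remove this search for linear structural equation models with independent non-Gaussian noises of finite variance. Feedback loops, latent variables and degrees are unrestricted. For each pair among $p$ observed variables, at most $p$ convex programs produce one conditioning set. If any observed set d-separates the pair, then the residuals given this set are independent.

We then recover a whole graph. Without assuming faithfulness, it entails every d-separation and every residual independence that the true graph entails among the observed variables. It entails none that fails in the distribution, and all its ancestral relations are true. For almost all coefficients, it is Markov equivalent to the true graph over the observed variables and displays every ancestral relation identifiable from residual independences.

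Given two population matrices and a bound $\kappa$ on the condition number of the equations, both tasks take time polynomial in $p$ and $\log\kappa$, in exact real arithmetic with eigendecompositions. CI and residual tests alone require $\Omega(2^p)$ queries. Under fourth-moment, nondegeneracy and strong faithfulness bounds, separating sets can also be found from polynomially many samples.

Additional Key Words and Phrases: Causal discovery, independent residual, latent variable, cyclic model, semidefinite programming

## 1 INTRODUCTION

Constraint-based causal discovery asks, for each pair of variables, whether some set $Z$ makes them conditionally independent. This raises two difficulties: a given $Z$ must be tested, and the right $Z$ must be found.

Zhang, Zhou, Guan and Huan [23] addressed the first difficulty in linear non-Gaussian models. Their test, ReCIT, regresses both variables on $Z$ and checks whether the two residuals are independent. They also showed that residuals reveal causal directions that CIs leave open. The second difficulty remains, because their algorithm enumerates conditioning sets up to a fixed size. It also assumes that there are no hidden common causes and no feedback.

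In this work, we show that non-Gaussianity also resolves the second difficulty, without these restrictions. It is classical that if any observed set separates two variables, then their other observed ancestors do [19]. Instead of determining the ancestors, we look for a positive semidefinite matrix that certifies that a set of variables can be discarded. Such a certificate always exists for the non-ancestors. It may discard some ancestors too, but positivity guarantees that this never destroys the independence we seek. Finding a certificate takes a short sequence of convex programs.

One residual test per pair therefore suffices for almost all coefficients (Theorem 1). The same certificates give a graph that, for almost all coefficients, encodes exactly the true d-separations and residual independences (Theorem 2). These two results use population quantities and a condition number bound. Theorem 3 shows that CI and residual tests alone cannot do this in polynomial time. Theorem 4 is a finite-sample version of Theorem 1 under quantitative assumptions.

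Section 2 discusses earlier methods. Section 3 constructs the separating sets, and Section 4 constructs the graph. Section 5 analyzes the numbers of tests and samples. Section 6 concludes.

## 2 RELATED WORK

FCI [19] allows latent variables, CCD [14] allows cycles, and the satisfiability method of Reference [8] allows both. All take exponential time in the worst case. In Reference [3], the authors showed that polynomially many CI tests suffice for acyclic latent-variable models of bounded degree. Exponential lower bounds for CI tests on unrestricted graphs are given in Reference [6].

Without latent variables, independent component analysis (ICA) handles both acyclic [17] and cyclic [10] linear non-Gaussian models. With latent variables, the residual methods of References [11, 20, 21] assume acyclicity and search over subsets. In particular, Wang and Drton [21] recover bow-free acyclic graphs exactly, with polynomially many tests when the in-degree is bounded. Other acyclic methods use overcomplete ICA [7] or cumulants whose order grows with the amount of confounding [16].

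The closest work in generality is Reference [4]. Its authors characterize distributional equivalence with arbitrary cycles and latent variables. Their algorithm requires overcomplete ICA, and they name its removal as a future direction. We recover a coarser equivalence class, but in polynomial time and without estimating the mixing matrix. We know of no published polynomial-time method that recovers even the d-separations in this model class.

Several of our tools are borrowed. Hessians of the log characteristic function were used for ICA in Reference [22]. Reference [13] applies semidefinite programming to the matrix space $\mathcal M$ below, in order to extract individual mixing columns under conditions on their number and position. Our deletion step is a coordinate form of facial reduction [2]. We also use simultaneous block diagonalization [12] and the matching step of Reference [10]. Independent subspaces were applied to cyclic models in Reference [5]. The new ingredient is the notion of a closed set, together with the proof that it can replace the set of ancestors.

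## 3 FINDING SEPARATING SETS FOR INDEPENDENT RESIDUALS

Let $\mathcal D$ be a finite directed graph without self-loops, possibly cyclic. It has observed vertices $V$, with $|V|=p\ge2$, and any number of latent vertices. The model is

$$x_c=\sum_{d\in pa(c)}\beta_{cd}x_d+s_c. \tag{1}$$

Throughout, $I-\beta$ is invertible, and the *sources* $s_c$ are independent, centered, of finite variance, and neither Gaussian nor constant. We are given a bound $\kappa\ge\|I-\beta\|\,\|(I-\beta)^{-1}\|$ in operator norm. "Almost all $\beta$" refers to Lebesgue measure on the edge coefficients, with the source laws fixed. Running time counts exact real arithmetic operations, square roots and symmetric eigendecompositions.

The observed vector is $X=\sum_c a_cs_c$ with $a_c\in\mathbb R^V$, and its covariance matrix is $\Sigma$. Put $H_T=\operatorname{span}\{x_c:c\in T\}$ and $H=H_V$. We identify $f\in H$ with its coefficient vector in $\mathbb R^V$, so that $s_c$ has coefficient $a_c^\top f$ in $f$. The *support* of $f$ is $\{c:a_c^\top f\ne0\}$. For $v\notin Z$, let $R(v|Z)$ be the least squares residual of $x_v$ on $x_Z$, the quantity that ReCIT computes.

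We use two known results.

**Darmois–Skitovich theorem (DST) [9].** Two linear forms in independent non-Gaussian sources are independent if and only if their supports are disjoint.

**Separation theorem [18].** In a directed graph, cyclic or not, $Z$ d-separates $v$ and $w$ if and only if their partial covariance given $Z$ vanishes for all admissible coefficients and all positive source variances.

Our output will be a *mixed graph*, which may also have edges $u\leftrightarrow w$. Two vertex sets are *apart* if they are disjoint and no such edge joins them. A set is *ancestral* if it contains the parents of its members, and $An(T)$ is the smallest ancestral set containing $T$. The *districts* of an ancestral set $A$ are the components formed by the bidirected edges within $A$. The *family* of a district $D$ is $D\cup pa(D)$.

Given $Z\subseteq A$ and $v\in A\setminus Z$, join two vertices of $A\setminus Z$ when they share a family. Define

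- $C^A(v|Z)$ as the component of $v$;
- $S^A(v|Z)$ as the union of the districts whose families meet $C^A(v|Z)$.

Both sets can only shrink when $A$ shrinks or more of its vertices are conditioned on. We call this *monotonicity*.

The set $Z$ *separates* $v$ and $w$ if $w\notin C^A(v|Z)$ for $A=An(\{v,w\}\cup Z)$. This is the moralization form of d-separation [15, 18]. Write $S_G(v|Z)$ for $S^A(v|Z)$ in a graph $G$, with $A=An(\{v\}\cup Z)$. We say that $G$ *entails* the statement

$$R(v|Z)\perp\!\!\!\perp R(w|Z')$$

if $S_G(v|Z)$ and $S_G(w|Z')$ are apart. Among such statements about observed variables, let $\mathcal I(G)$ be those that $G$ entails and $\mathcal I(X)$ those that hold. The case $Z'=Z$ is ReCIT, and the case $Z'=\emptyset$ includes the orientation test of Reference [23].

A bidirected edge can be read as a latent common parent. Making this replacement only adds to $C$ and $S$ the new parents of members of $S$, so it changes neither the separations nor $\mathcal I(G)$.

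A *linear system on $G$* consists of centered, square integrable, linearly independent variables $x_c$ and linearly independent errors $e_c\in x_c+H_{pa(c)}$. Groups of errors indexed by sets that are apart must be independent. Model (1) is a linear system on $\mathcal D$.

**Lemma 1.** *In a linear system, let $C=C^A(v|Z)$ and $S=S^A(v|Z)$. Let $P$ be the linear map on $H_A$ that fixes $e_c$ for $c\in S$ and annihilates $e_c$ for $c\in A\setminus S$. Then*

$$Pf-f_C\in H_Z\qquad(f\in H_A), \tag{2}$$

*where $f_C$ is the part of $f$ involving the variables $x_C$. Moreover, $R(v|Z)\in\operatorname{span}(e_S)$. For $w\in A\setminus(C\cup Z)$, we have $R(v|Z)\perp\!\!\!\perp R(w|Z)$ and $x_v\perp\!\!\!\perp x_w\mid x_Z$.*

*Proof.* Since $A$ is ancestral, the errors $e_A$ form a basis of $H_A$. If $c\in S$, then $e_c\in H_{C\cup Z}$. If $c\in A\setminus S$, then $e_c$ involves no variable of $C$. In both cases $e_c$ satisfies (2), which proves (2). In particular,

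$$PH_Z\subseteq H_Z,\qquad (I-P)x_v\in H_Z,\qquad Px_w\in H_Z. \tag{3}$$

The range and kernel of $P$ are independent, so $P$ is an orthogonal projection in $L^2$. By (3), it commutes with projection onto $H_Z$, fixes $R(v|Z)$ and annihilates $R(w|Z)$. This proves the claims about residuals.

The vectors $(Px_v,Px_Z)$ and $((I-P)x_w,(I-P)x_Z)$ are independent. They remain independent given $Px_Z$ and $(I-P)x_Z$, which by (3) carry the same information as $x_Z$. Their first entries differ from $x_v$ and $x_w$ by functions of $x_Z$. This proves the CI. □

Thus every separation and every entailed statement holds in every linear system on the graph. The converse is true for almost all coefficients.

**Lemma 2.** *For almost all $\beta$, every zero partial covariance corresponds to a separation in $\mathcal D$, and $\mathcal I(X)=\mathcal I(\mathcal D)$.*

*Proof.* Rescaling the variables changes the source variances to any prescribed values. It preserves the graph, zero partial covariances and the supports of residuals. Hence, by the separation theorem, the partial covariance of a nonseparated triple is a nonzero rational function of $\beta$ at the given variances.

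Next let $c\in S_{\mathcal D}(v|Z)$, and add a root $c'$ with the single edge $c'\to c$. It joins the family of $c$, so $Z$ does not separate it from $v$. Hence $\operatorname{cov}(x_{c'},R(v|Z))\ne0$ for some parameters. Absorbing the new term into $s_c$ shows that $s_c$ has a nonzero coefficient in $R(v|Z)$ for some parameters of (1). By rescaling, this coefficient is a nonzero rational function of $\beta$ at the given variances.

Outside the zero sets of these finitely many functions, Lemma 1 shows that each $R(v|Z)$ has support exactly $S_{\mathcal D}(v|Z)$. DST completes the proof. □

We now describe what our method reads from the distribution. Equip symmetric $p\times p$ matrices with the inner product $\langle K,M\rangle=\operatorname{tr}(KM)$, and put

$$\mathcal M=\operatorname{span}\{a_ca_c^\top\}.$$

By DST, for $f,g\in H$,

$$f\perp\!\!\!\perp g\iff f^\top Mg=0\ \text{ for all }M\in\mathcal M. \tag{4}$$

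Take independent copies $X_1,\dots,X_4$ of $X$, and set $\Delta=X_1-X_2$ and $\Delta'=X_3-X_4$. Define a self-adjoint operator $Q$ on symmetric matrices by

$$\langle K,QK\rangle=\mathbb E\left[(\Delta^\top K\Delta)(\Delta'^\top K\Delta')\,e^{-|X_1+X_2-X_3-X_4|^2/2}\right].$$

It is a matrix of order $p(p+1)/2$, whatever the number of latent variables.

**Lemma 3.** *$Q$ is positive semidefinite, and its range is $\mathcal M$.*

*Proof.* We follow the classical finite difference proof of DST [9]. Discard zero columns $a_c$ and merge sources with proportional columns. This preserves $\mathcal M$, and the merged sources are non-Gaussian by Cramér's theorem.

The Gaussian kernel is the Fourier transform of the standard normal law. So $\langle K,QK\rangle$ is the integral of $|m_K(t)|^2$ against that law, where

$$m_K(t)=\mathbb E\big[\Delta^\top K\Delta\;e^{it^\top(X_1+X_2)}\big].$$

Let $\phi_c$ be the characteristic function of $s_c$, and expand $\Delta$ in the sources. The cross terms vanish, because exchanging the two copies of one source changes their sign. Hence

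$$m_K(t)=2\sum_c(a_c^\top Ka_c)\,(\phi_c'^2-\phi_c\phi_c'')(a_c^\top t)\prod_{d\ne c}\phi_d(a_d^\top t)^2.$$

If $K\perp\mathcal M$, this vanishes, so $QK=0$.

Conversely, $QK=0$ gives $m_K\equiv0$ by continuity. With $\psi_c=\log\phi_c$, it follows that near the origin

$$\sum_c(a_c^\top Ka_c)\,\psi_c''(a_c^\top t)=0.$$

Suppose that $a_c^\top Ka_c\ne0$. For each $d\ne c$, choose $h_d$ with $a_d^\top h_d=0$ and $a_c^\top h_d=1$. Taking differences with the small steps $\delta h_d$ removes all terms except the one for $c$. A difference of fixed order of the continuous function $\psi_c''$ therefore vanishes near zero for all small $\delta$. So $\psi_c$ is a polynomial near zero. By Marcinkiewicz's theorem in its local form [9, Chapter 1], such a source is Gaussian, a contradiction. Thus $\ker Q=\mathcal M^\perp$. □

Call $F\subseteq V$ **closed** if some positive semidefinite $M\in\mathcal M$ has kernel exactly $H_F$. Let $J_W$ denote the diagonal matrix with ones on $W$ and zeros elsewhere. The next lemma is the key to the method.

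**Lemma 4.**

*(a) If $A$ is ancestral in $\mathcal D$, then $A\cap V$ is closed. More precisely, for $W_0=V\setminus A$, some $M_0\in\mathcal M$ satisfies $J_{W_0}\preceq M_0\preceq\kappa^2J_{W_0}$.*

*(b) Let $F$ be closed. If $f_1,f_2\in H$ are independent and $f_1+f_2\in H_F$, then $f_1,f_2\in H_F$.*

*Proof.* (a) Let $U$ be the set of all vertices outside $A$, and let $B=(I-\beta)^{-1}$. By block triangularity, $B_{AU}=0$ and $B_{UU}=((I-\beta)_{UU})^{-1}$. The singular values of $B_{UU}$ thus lie between $1/\|I-\beta\|$ and $\|B\|$. The matrix

$$M_0=\|I-\beta\|^2\sum_{c\in U}a_ca_c^\top$$

vanishes outside $W_0\times W_0$. On that block it is a principal submatrix of $\|I-\beta\|^2B_{UU}B_{UU}^\top$, whose eigenvalues lie in $[1,\kappa^2]$.

(b) Let $M$ certify that $F$ is closed. By (4),

$$0=(f_1+f_2)^\top M(f_1+f_2)=f_1^\top Mf_1+f_2^\top Mf_2.$$

Both terms are nonnegative, so $f_1,f_2\in\ker M$. □

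Consider a projection $P$ from Lemma 1 for model (1), with $Z\subseteq V$. By (2), it maps $H_{A\cap V}$ into $H$, and $Pf$ is independent of $f-Pf$. Lemma 4(b) therefore gives

$$PH_F\subseteq H_F\qquad\text{for every closed }F\subseteq A\cap V. \tag{5}$$

It remains to find small closed sets. For $W\subseteq V$, let $\Pi_W$ be the orthogonal projection onto the matrices of $\mathcal M$ that vanish outside $W\times W$. Let $\mathcal Y_W$ be the set of positive semidefinite matrices of trace one that vanish outside $W\times W$.

**ALGORITHM 1:** The set $\mathrm{Cl}(T)$

**Input:** $Q$, $\kappa$ and $T\subseteq V$.

1. Set $W=V\setminus T$ and $\epsilon=1/(2p^2\kappa^2)$.
2. If $W=\emptyset$, return $V$.
3. Find $Y\in\mathcal Y_W$ that minimizes $\|\Pi_WY\|_{\mathrm F}$ to within $\epsilon$.
4. If $\|\Pi_WY\|_{\mathrm F}>\epsilon$, return $V\setminus W$.
5. Delete from $W$ an index of a largest diagonal entry of $Y$, and go to Step 2.

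**Lemma 5.** *$\mathrm{Cl}(T)$ is closed and satisfies $T\subseteq\mathrm{Cl}(T)\subseteq An(T)\cap V$. It is computed in time polynomial in $p$ and $\log\kappa$.*

*Proof.* Take $W_0=V\setminus An(T)$ and $M_0$ from Lemma 4(a). Initially $W\supseteq W_0$. If this holds when Step 5 is reached, then

$$\sum_{k\in W_0}Y_{kk}\le\langle Y,M_0\rangle=\langle\Pi_WY,M_0\rangle\le\epsilon\sqrt p\,\kappa^2<1/p.$$

The largest diagonal entry is at least $1/p$, so the deleted index is outside $W_0$. This proves the inclusions.

The set $V$ is closed, with certificate $0$. If the algorithm stops in Step 4, then the exact minimum $\nu$ is positive. Let $Y^*$ attain it and put $M=\Pi_WY^*$. The optimality condition gives $\langle M,Y\rangle\ge\nu^2$ for all $Y\in\mathcal Y_W$. Hence $M\succeq\nu^2J_W$, and $M$ certifies that $V\setminus W$ is closed.

Step 3 runs at most $p$ times, and Lemma 3 gives $\Pi_W$ by linear algebra. The objective is convex and 1-Lipschitz. Within its affine hull, $\mathcal Y_W$ lies between balls of radii $1/p$ and $1$ about $J_W/|W|$. The ellipsoid method [1] therefore performs Step 3 in time polynomial in $p$ and $\log(1/\epsilon)$. □

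**Theorem 1.** *In model (1), let $v,w\in V$ be distinct and put $Z=\mathrm{Cl}(\{v,w\})\setminus\{v,w\}$. If some observed set separates $v$ and $w$ in $\mathcal D$, then*

$$R(v|Z)\perp\!\!\!\perp R(w|Z)\qquad\text{and}\qquad x_v\perp\!\!\!\perp x_w\mid x_Z.$$

*Conversely, for almost all $\beta$, independence of these two residuals implies that $Z$ separates $v$ and $w$.*

*Proof.* Put $A=An(\{v,w\})$ and $Z_0=(A\cap V)\setminus\{v,w\}$. If some observed set separates the pair, then $w\notin C^A(v|Z_0)$ by monotonicity. Lemma 1 gives a projection $P$ satisfying (3) with $Z_0$ in place of $Z$.

Let $F=\mathrm{Cl}(\{v,w\})$. Lemma 5 and (5) give $PH_F\subseteq H_F$. Since $H_F\cap H_{Z_0}=H_Z$, the relations (3) also hold for $Z$. The proof of Lemma 1 derived both independences from (3) and the independence of the range and kernel of $P$, so they follow here too. The converse follows from Lemma 2. □

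For example, in the collider $v\to u\leftarrow w$, the source $s_u$ contributes $J_{\{u\}}$ to $\mathcal M$, so $\{v,w\}$ is closed. In the fork $v\leftarrow u\to w$ with unit coefficients, $\mathcal M$ is spanned by $J_{\{v\}}$, $J_{\{w\}}$ and the all-ones matrix. Then $\{v,w\}$ is not closed, and $Z=\{u\}$.

Closed sets need not be ancestral. For $u\to v$ with a latent common parent and generic coefficients, $\mathcal M$ contains all symmetric $2\times2$ matrices, so $\{v\}$ is closed. Property (5) is what makes the loss of such ancestors harmless.

## 4 CAUSAL DISCOVERY BASED ON CLOSED SETS

To obtain a graph, we construct new structural equations for the observed variables. Within a feedback loop, regression does not isolate the errors, so we first decompose each closed set. For $F\subseteq V$, let $\mathcal E_F$ be the space of linear maps $E:H_F\to H_F$ such that

$$(Ef)^\top Mg=f^\top M(Eg)\qquad(f,g\in H_F,\ M\in\mathcal M). \tag{6}$$

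**Lemma 6.** *$H_F$ is the direct sum of the joint eigenspaces of $\mathcal E_F$, and these can be computed in polynomial time from $\Sigma$ and $Q$. Suppose that a projection $P$ fixes some sources, annihilates the others, and maps $H_F$ into itself. Then $P$ is the identity or zero on each joint eigenspace.*

*Proof.* Let $\alpha_c(f)=a_c^\top f$ on $H_F$. For $M=a_ca_c^\top$, condition (6) reads

$$\alpha_c(Ef)\,\alpha_c(g)=\alpha_c(f)\,\alpha_c(Eg).$$

This holds exactly when $\alpha_c\circ E$ is a multiple of $\alpha_c$. Thus $\mathcal E_F$ consists of the maps of $H_F$ that multiply each source coefficient by its own scalar. They commute and are self-adjoint for the covariance inner product, so they are simultaneously diagonalizable.

The restriction of $P$ is such a map, and its eigenvalues lie in $\{0,1\}$. Finally, (6) is a linear system of polynomial size, and successively diagonalizing a basis of its solutions gives the joint eigenspaces. □

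**ALGORITHM 2:** Causal discovery based on closed sets

**Input:** $\Sigma$, $Q$ and $\kappa$. **Output:** a mixed graph $\widehat G$ on $V$.

1. For each $v$, compute $F_v=\mathrm{Cl}(\{v\})$. Write $x_v$ as the sum of its components in the joint eigenspaces of $\mathcal E_{F_v}$.
2. Start from the basis $(x_v)$ of $H$. Replace each $x_v$ in turn by one of its components $g_v$, keeping the list a basis.
3. Find a permutation $\pi$ such that $x_u$ has a nonzero coefficient in $g_{\pi(u)}$ for every $u$. Divide $g_{\pi(u)}$ by this coefficient to obtain $r_u$.
4. For $w\ne u$, draw $w\to u$ if $x_w$ occurs in $r_u$. Draw $w\leftrightarrow u$ if $r_w$ and $r_u$ are dependent, as decided by (4).

Step 2 is possible because the determinant is linear in each row. The resulting determinant has a nonzero term, so bipartite matching finds $\pi$ in Step 3.

Call an ancestral relation between observed variables *identifiable from residuals* if it holds in every graph $G$ with observed set $V$ and $\mathcal I(G)=\mathcal I(\mathcal D)$.

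**Theorem 2.** *For every model (1), Algorithm 2 runs in time polynomial in $p$ and $\log\kappa$, and its output has the following properties.*

1. *If $u$ is an ancestor of $v$ in $\widehat G$, then it is an ancestor of $v$ in $\mathcal D$.*
2. *Every separation among observed variables in $\mathcal D$ holds in $\widehat G$, and every separation in $\widehat G$ gives a CI of $X$.*
3. *$\mathcal I(\mathcal D)\subseteq\mathcal I(\widehat G)\subseteq\mathcal I(X)$.*
4. *For almost all $\beta$, the two graphs have the same separations over $V$, the three sets in part 3 coincide, and $\widehat G$ contains every ancestral relation identifiable from residuals.*

*Proof.* Lemmas 5 and 6 give the running time.

*Ancestral sets are preserved.* Let $A$ be ancestral in $\mathcal D$ and put $O=A\cap V$. For $v\in O$ we have $F_v\subseteq O$, so $g_v\in H_O$. Hence $\pi(u)\in O$ implies $u\in O$, and counting gives $\pi(O)=O$. Therefore $r_u\in H_O$ for all $u\in O$, which means that $O$ is ancestral in $\widehat G$. Taking $A=An(\{v\})$ proves part 1.

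*Everything entailed by $\widehat G$ holds.* The forms $r_u$ are a basis of $H$, and $r_u$ involves exactly $u$ and its parents in $\widehat G$. If two sets are apart in $\widehat G$, then DST shows that the corresponding groups of forms use disjoint sources. The groups are therefore independent. So $X$ is a linear system on $\widehat G$ with errors $r_u$. Lemma 1 gives the second halves of parts 2 and 3.

*Nothing entailed by $\mathcal D$ is lost.* Keep $A$ and $O$ as above, and fix $Z\subseteq O$ and $v\in O\setminus Z$. Let $C$, $S$ and $P$ be given by Lemma 1 in $\mathcal D$. For $u\in O$, the closed set $F_{\pi(u)}$ lies in $O$. By (5) and Lemma 6, $Pr_u$ is either $r_u$ or $0$. Put

$$O_1=\{u\in O:Pr_u=r_u\}.$$

There are two cases.

Case 1. If $u\in O_1$, then the support of $r_u$ lies in $S$. By (2), $r_u$ involves only variables of $C\cup Z$.

Case 2. If $u\in O\setminus O_1$, then the support of $r_u$ avoids $S$. By (2), $(r_u)_C\in H_C\cap H_Z=\{0\}$, so $r_u$ involves no variable of $C$.

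The supports show that no bidirected edge joins $O_1$ to $O\setminus O_1$. Thus each district of $O$ in $\widehat G$ either lies in $O_1$ and has its family inside $C\cup Z$, or has its family disjoint from $C$. It follows that

$$C^{O}_{\widehat G}(v|Z)\subseteq C,\qquad S^{O}_{\widehat G}(v|Z)\subseteq O_1. \tag{7}$$

By monotonicity, (7) also holds for smaller ancestral sets of $\widehat G$ that contain $v$ and $Z$.

Suppose that $Z$ separates $v$ and $w$ in $\mathcal D$. Take $A=An_{\mathcal D}(\{v,w\}\cup Z)$. Then $w\notin C$, and (7) gives the same separation in $\widehat G$. This completes part 2.

Next take $A=An_{\mathcal D}(\{v\}\cup Z)$. By (7), each $r_u$ with $u\in S_{\widehat G}(v|Z)$ has nonempty support inside $S_{\mathcal D}(v|Z)$. The same applies to $(w|Z')$. If $S_{\mathcal D}(v|Z)$ and $S_{\mathcal D}(w|Z')$ are disjoint, then the two sets in $\widehat G$ are therefore apart. This completes part 3.

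*Almost all coefficients.* Lemma 2 turns the inclusions of part 3 into equalities. A separation in $\widehat G$ gives a zero partial covariance by Lemma 1, hence a separation in $\mathcal D$ by Lemma 2. Finally, $\widehat G$ is one of the graphs with $\mathcal I(G)=\mathcal I(\mathcal D)$, so it has every ancestral relation that they share. □

By part 2, Markov equivalence also holds at every $\beta$ for which the distribution is faithful to $\mathcal D$. Parts 1 and 4 together settle the orientation question raised by Reference [23]: for almost all coefficients, no collection of residual independence tests establishes an ancestral relation that Algorithm 2 misses.

## 5 PERFORMANCE EVALUATION

Our evaluation is analytical. We compare the method with procedures that only perform tests, and then bound its sample size.

### 5.1 Comparison with Test-Based Search

The next result adapts to residual tests the usual device of hiding a single separating set (compare Reference [6]).

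**Theorem 3.** *Suppose that a randomized algorithm can only ask whether a separation among observed variables holds in $\mathcal D$, or whether a statement belongs to $\mathcal I(\mathcal D)$. To decide with success probability $2/3$ whether some observed set separates a given pair, it needs at least $2^{p-2}/3$ queries in the worst case. This holds even for acyclic graphs with at most two latent vertices.*

*Proof.* Let the pair be $v,w$, and put $O=V\setminus\{v,w\}$. For $T\subseteq O$, form $\mathcal D_T$ with

- a latent vertex $l$ with children $O\cup\{w\}$;
- a latent vertex $l'$ with children $(O\setminus T)\cup\{v\}$;
- an edge from each member of $T$ to $v$.

Then $T$ separates $v$ and $w$. For every observed $u\ne v$ and every $Z$, both $C(u|Z)$ and $S(u|Z)$ contain $l$. The same holds for $v$ unless $Z\cap O=T$. Indeed, $v$ reaches $l$ through any member of $T\setminus Z$, or through $l'$ and the family of any member of $(Z\cap O)\setminus T$. Also, any two sets $S(v|Z)$ and $S(v|Z')$ share $v$. Hence each query has a positive answer for at most one $T$.

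Now consider the graph in which one latent vertex is a parent of all observed vertices. There every answer is negative. For uniformly random $T$, a run with $q$ queries on this graph differs from the corresponding run on $\mathcal D_T$ with probability at most $q/2^{p-2}$. Correctness requires this probability to be at least $1/3$. □

### 5.2 Effect of Sample Size

The range of a matrix is unstable under estimation error. We therefore replace $\mathcal M$ by an ellipsoid.

**Theorem 4.** *In model (1), suppose that $\kappa$ and constants $\mu\ge1$ and $\gamma,\tau\in(0,1]$ are known such that*

- *$\mathbb E x_v^4\le\mu$ for all $v\in V$, and $\Sigma\succeq I/\mu$;*
- *every nonzero eigenvalue of $Q$ is at least $\gamma$;*
- *the partial correlation of every nonseparated observed triple has absolute value at least $\tau$.*

*There is an absolute constant $c$ such that, from $n\ge(p\mu\kappa/(\gamma\tau))^c/\delta$ independent samples, a polynomial-time algorithm does the following with probability at least $1-\delta$. For every observed pair, it returns an observed separating set or correctly reports that none exists.*

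*Proof.* Estimate $\Sigma$ by its sample version $\widehat\Sigma$. Estimate $Q$ by the symmetrized average $\widehat Q$ over disjoint quadruples of observations. Since $\mathbb E|\Delta|^4\le16p^2\mu$, the mean squared Frobenius errors are $O(p^4\mu^2/n)$. Both errors are therefore at most $\eta$ with probability $1-\delta$ once $n$ is a sufficiently large constant times $p^4\mu^2/(\delta\eta^2)$. We work on this event and choose $\eta$ at the end.

Put $\widetilde Q=\widehat Q+2\eta I$, so that $Q+\eta I\preceq\widetilde Q\preceq Q+3\eta I$. Put $b^2=p\kappa^4/\gamma$. Let $\mathcal K_W$ be the ellipsoid of symmetric matrices $M$ that vanish outside $W\times W$ and satisfy $\langle M,\widetilde Q^{-1}M\rangle\le b^2$. Its support function

$$h(Y)=\max_{M\in\mathcal K_W}\langle Y,M\rangle$$

is an explicit Euclidean norm with Lipschitz constant at most $b\|\widetilde Q\|^{1/2}$. Run Algorithm 1 on $\{v,w\}$ with two changes: minimize $h$ to within $1/(4p)$ in Step 3, and stop in Step 4 if $h(Y)\ge1/(2p)$.

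Let $W_0$ and $M_0$ be as in the proof of Lemma 5. While $W\supseteq W_0$, we have $M_0\in\mathcal K_W$, because

$$\langle M_0,\widetilde Q^{-1}M_0\rangle\le\|M_0\|_{\mathrm F}^2/\gamma\le b^2.$$

At a deletion, $\sum_{k\in W_0}Y_{kk}\le h(Y)<1/p$, so no index of $W_0$ is deleted. The output $F=V\setminus W$ thus lies in $An(\{v,w\})$.

At termination, the minimax theorem gives $M\in\mathcal K_W$ with $M\succeq J_W/(4p)$. If $W$ is empty, take $M=0$. Since $\widetilde Q^{-1}\succeq(Q+3\eta I)^{-1}$, the component of $M$ orthogonal to $\mathcal M$ has norm at most $b\sqrt{3\eta}$.

Suppose that the pair is separable, and take $Z_0$ and $P$ from the proof of Theorem 1. Write $|\cdot|$ for the norm of a coefficient vector and $\|\cdot\|$ for the $L^2$ norm. Then $|f|^2\le\mu\|f\|^2$ and $\|f\|^2\le p\mu|f|^2$ on $H$. For $f\in H_F$, the forms $f_1=Pf$ and $f_2=f-Pf$ are observed and independent, and $Mf=0$. By (4),

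$$\frac{|J_Wf_1|^2}{4p}\le f_1^\top Mf_1=-f_1^\top Mf_2\le b\sqrt{3\eta}\,\mu\|f\|^2.$$

Since $J_Wf_2=-J_Wf_1$, we obtain

$$\|J_Wf_1\|=\|J_Wf_2\|\le\theta\|f\|,\qquad\theta^2=4p^2\mu^2b\sqrt{3\eta}. \tag{8}$$

Put $Z=F\setminus\{v,w\}$, $r=R(v|Z)$ and $r'=R(w|Z)$. By (3), both $(I-P)r$ and $Pr'$ lie in $H_{Z_0}$. Removing their $W$-coordinates leaves elements of $H_Z$, which are uncorrelated with $r$ and $r'$. Thus (8) gives

$$|\operatorname{cov}(r,r')|=|\operatorname{cov}((I-P)r,r')+\operatorname{cov}(r,Pr')|\le2\theta\|r\|\|r'\|.$$

If $2\theta<\tau$, the third assumption forces $Z$ to separate $v$ and $w$. Their partial correlation given $Z$ is then zero. If the pair is not separable, that partial correlation has absolute value at least $\tau$.

It remains to tell these cases apart. Partial correlations are, up to sign, normalized entries of $(\Sigma_{FF})^{-1}$, whose diagonal entries are at least $1/\mu$. For $\eta\le1/(4\mu^3)$, this inverse is estimated to within $2\mu^2\eta$. So the sample partial correlations have error $O(\mu^3\eta)$, uniformly in $F$.

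Choose $\eta$ as a fixed negative power of $p\mu\kappa/(\gamma\tau)$, small enough that $2\theta<\tau$ and this error is below $\tau/2$. Return $Z$ exactly when the sample partial correlation has absolute value below $\tau/2$. □

When $\mathcal D$ is acyclic, these separating sets are the input required by the complete FCI orientation rules [24]. Theorem 4 then also yields the partial ancestral graph.

## 6 CONCLUSION

In linear non-Gaussian models, the conditioning set for a residual test can be computed by convex optimization, whatever the degrees, feedback loops and latent variables. From population quantities and a condition number bound, the same construction gives a graph in polynomial time. For almost all coefficients, this graph has exactly the d-separations and residual independences of the true model.

The graph does not describe the structure among latent variables. Our finite-sample bound covers separating sets, and we have not proved one for the full output of Algorithm 2. Its exponent is not optimized.
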